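\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\runin}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\prob}{\textsc{MaxProfitSubtrees}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}

\title{The Approximability of Multicast Communications\\ in Tree Networks with Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree network with capacities on its vertices and edges receives multicast requests, each a subtree with a profit, and has to serve a most profitable subset of them. This problem has a PTAS when all capacities are equal, and it is as hard to approximate as independent set when they are arbitrary. Emek, Kutten, Shalom and Zaks asked what happens in between, when the largest capacity is at most a constant $\rho$ times the smallest.

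We first show that the threshold for approximation in polynomial time is exactly $\rho$, assuming $\FPT\ne\Wone$. Our main result determines the time needed for every fixed ratio $1<\alpha<\rho$. Let $\Delta$ be the relative entropy of a coin of bias $\alpha/\rho$ with respect to a coin of bias $1/\rho$. We give a deterministic $\alpha$-approximation that runs in time $n^{O(\log n/\Delta)}$ on inputs of length $n$. We prove that under the randomized Gap Exponential Time Hypothesis, time $n^{\Omega(\log n/\Delta)}$ is necessary, even for unit profits in a star. The constant factors in both exponents are independent of $\alpha$ and $\rho$. For fixed $\rho$ the algorithm is a quasi-polynomial approximation scheme, and it is a PTAS if the subtrees have a bounded number of leaves.

Under the same assumptions, the threshold and the two time bounds extend to networks of any fixed treewidth $d$, with $d\rho$ in place of $\rho$.
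\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}

\runin{Motivation}
A multicast session occupies one unit of capacity in every switch and every link that connects its participants. When the sessions that ask for service do not all fit, the network must choose among them. In a tree network the route of a session is determined by its participants, so the task is to select a most profitable set of given subtrees that overloads no vertex and no edge.

The difficulty of this task depends strongly on the capacities. If they are all equal, it can be approximated arbitrarily well. If they are arbitrary, no useful ratio is possible, but the instances that show this place a switch of enormous capacity next to links of capacity one. It is natural to consider networks whose components differ only by a moderate factor. We call the ratio of the largest capacity to the smallest the \emph{heterogeneity} of the network, and we study how it governs both the attainable approximation ratio and the running time.

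\runin{Subtrees and chordal graphs}
The vertex-intersection graphs of subtrees of a tree are the chordal graphs \cite{Gavril74}. A family of subtrees uses every vertex at most $k$ times precisely when its intersection graph is $k$-colorable. Heterogeneity one thus gives the maximum weight $k$-colorable subgraph problem in chordal graphs. In that case, if subtrees are added from the top of the tree downwards, a new subtree has to be checked only at its highest vertex. Once the capacities differ, any of its branches may contain the bottleneck.

\subsection{Related Work and Our Contribution}

\runin{Homogeneous capacities}
Yannakakis and Gavril \cite{YG87} proved that the problem is NP-hard with a uniform capacity $k$, and solved it in time $n^{O(k)}$. Chakaravarthy and Roy \cite{CR09} gave a $2$-approximation for the weighted case. DeHaan and Friggstad \cite{DF} obtained a deterministic PTAS, using dynamic programming for small $k$ and rounding a linear program for large $k$.

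\runin{Heterogeneous capacities}
For paths with edge capacities the problem is integral multicommodity flow in trees. It is APX-hard and has a $2$-approximation for unit profits \cite{GVY97}. For general profits, Chekuri, Mydlarz and Shepherd \cite{CMS07} gave a $4$-approximation, and Harb \cite{Harb26} recently bounded the integrality gap by $11/4$. The ratio tends to $1$ as the smallest capacity grows \cite{KPP14}.

The multicast version was introduced by Emek, Kutten, Shalom and Zaks \cite{EKSZ}. For unit profits they showed that a bottom-up greedy algorithm is an $M$-approximation, where $M$ is the largest number of non-root leaves of a request. They also showed that in a star with $m$ requests the problem is NP-hard to approximate within $m^{1-\varepsilon}$, and that it is APX-hard for $M=3$. These hardness results, like that of \cite{GVY97}, use vertices of unbounded capacity. The case of bounded heterogeneity is the second open problem of \cite{EKSZ}. We are not aware of an earlier inapproximability result for it.

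\runin{Our contributions}
Let the heterogeneity be at most a constant $\rho>1$. Every ratio above $\rho$ is attainable in polynomial time, as an easy consequence of \cite{DF}. We show that no ratio below $\rho$ is, unless $\FPT=\Wone$ (Theorem~\ref{thm:threshold}).

Our main result describes the whole range below this threshold. For $1<\alpha<\rho$ let
\begin{equation}\label{eq:delta}
\Delta(\alpha,\rho)=\frac{\alpha}{\rho}\ln\alpha+\Bigl(1-\frac{\alpha}{\rho}\Bigr)\ln\frac{\rho-\alpha}{\rho-1}.
\end{equation}
Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), the time complexity of $\alpha$-approximation on inputs of length $n$ is
\[
n^{\Theta(\ln n/\Delta(\alpha,\rho))},
\]
where the constant factors do not depend on $\alpha$ or $\rho$ (Theorems~\ref{thm:alg} and~\ref{thm:lower}). The algorithm is deterministic, allows arbitrary profits, and needs no assumption. The lower bound holds for unit profits in a star.

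For $\rho\ge2$ and $\alpha=1+\varepsilon\le 3/2$ the exponent is $\Theta(\rho\,\varepsilon^{-2}\ln n)$. For $\alpha\ge2$ it is $\Theta(\rho\ln n/(\alpha\ln\alpha))$. As $\alpha$ increases to $\rho$, the quantity $\Delta$ tends to $\ln\rho$, so the running time stays quasi-polynomial up to the threshold and then drops to polynomial. The algorithm also shows that the threshold cannot be established by an NP-hardness proof, unless NP has quasi-polynomial algorithms.

The exponent of our algorithm is in fact proportional to $\ln M$, up to an additive constant. This gives a PTAS for fixed $\rho$ and $M$, whereas the problem is APX-hard if only $M$ is fixed. Under Gap-ETH the factor $\ln M$ is necessary already for polylogarithmic $M$.

We prove two extensions. If capacities may be exceeded by a factor $\beta$, the boundary of polynomial time is $\alpha\beta=\rho$, under Gap-ETH (Theorem~\ref{thm:congestion}). In networks of fixed treewidth $d$, the threshold and the time bounds in terms of $n$ hold with $d\rho$ in place of $\rho$, under the same assumptions as for trees (Theorem~\ref{thm:tw}).

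\runin{Techniques}
The algorithm follows the outline of \cite{DF}: dynamic programming for small capacities, and randomized rounding \cite{RT87} followed by a greedy pass for large ones. The running time depends on the point at which one can switch between the two. To locate it, we treat the fluctuation of the load at the root of a request as a single bad event. Once that event is excluded, the remaining overload probabilities have the binomial exponent $\Delta$.

For the lower bound we use two known ideas. One is to encode partial assignments of a formula as items \cite{FGLSS96,CCK17}. The other is to use blocks of about $\sqrt N$ clauses out of $N$, as in the quasi-polynomial lower bounds for free games \cite{AIM14} and Nash equilibria \cite{BKW15}. Our main task is to design random constraints that a consistent set of items \emph{never} violates, but that every large set in a no-instance violates with roughly the probability that an independent sample would. A related fact is that support size of order $\rho\,\varepsilon^{-2}\log n$ is sufficient \cite{LY94} and sometimes necessary \cite{KY15} for near-optimal strategies in zero-sum games of value $1/\rho$. That lower bound concerns the size of solutions and does not give computational hardness.

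\runin{Paper structure}
Section~\ref{sec:prelim} contains the definitions, two standard tools and the polynomial-time threshold. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:lower} the matching lower bound. The extensions are in Section~\ref{sec:ext}, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\runin{Trees and loads}
We write $[m]=\{1,\dots,m\}$. As in \cite{EKSZ}, an \emph{object} of a graph is a vertex or an edge. The network is a rooted tree $T$, and the \emph{requests} form an explicit list $\TT=(T_1,\dots,T_m)$ of subtrees, possibly with repetitions. For $U\subseteq\TT$ and an object $o$, let $U_o$ be the set of members of $U$ that contain $o$. Its size is the \emph{load} of $o$. The highest vertex of $T_i$ is $root(T_i)$. Let $M$ be the least integer $M\ge2$ such that no request has more than $M$ leaves other than its root.

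We number the requests by non-decreasing depth of their roots. If $j<i$ and $T_j,T_i$ share a vertex, then both roots are ancestors of that vertex, and $root(T_j)$ is at least as high as $root(T_i)$. This gives the following.

\begin{observation}\label{obs:order}
If $j<i$ and $T_j$ contains an object $o$ of $T_i$, then $T_j$ contains the whole path from $o$ to $root(T_i)$.
\end{observation}

\runin{Problem statement}
\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\prob$(\rho)$\\
\textbf{Input:} A tree $T$, requests $T_1,\dots,T_m$ with rational profits $w_i\ge0$, and a positive integer capacity $k_o$ for every object $o$, such that $\max_o k_o\le\rho\min_o k_o$.\\
\textbf{Output:} A set $U\subseteq\TT$ of maximum total profit $w(U)$ such that $|U_o|\le k_o$ for every $o$.
\end{minipage}}
\end{center}
A set that obeys the capacities is \emph{feasible}, and $\opt$ is the optimal profit. We write $k=\min_o k_o$ and $K=\max_o k_o$, and $n$ denotes the length of the input. The parameters $\alpha,\beta,\rho$ are fixed rational numbers. An $\alpha$-approximation returns a feasible set of profit at least $\opt/\alpha$. A randomized one has to do so with probability at least $2/3$.

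\runin{Relative entropy}
With $p=1/\rho$ and $q=\alpha/\rho$, the quantity \eqref{eq:delta} equals $q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. By partial fractions,
\[
\Delta(\alpha,\rho)=\int_1^\alpha\frac{\alpha-u}{u(\rho-u)}\,du .
\]
Thus $\Delta$ is positive, continuous, and decreasing in $\rho$. Bounding the denominator by $\alpha(\rho-1)$ and by $u\rho$, respectively, gives
\begin{equation}\label{eq:deltabounds}
\Delta(\alpha,\rho)\ge\frac{(\alpha-1)^2}{2\alpha(\rho-1)}
\qquad\text{and}\qquad
\Delta(\alpha,\rho)\ge\frac{\alpha}{\rho}\Bigl(\ln\alpha-1+\frac1\alpha\Bigr).
\end{equation}

\runin{Solutions of small load}
The next two lemmas are standard. The second is the dynamic program of \cite{YG87} with capacity checks added.

\begin{lemma}\label{lem:color}
For every $\ell\in[K]$ there is a feasible set with all loads at most $\ell$ and with profit at least $(\ell/K)\opt$.
\end{lemma}
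\begin{proof}
By Observation~\ref{obs:order}, each request of an optimal solution meets at most $K-1$ earlier ones. Greedy coloring therefore partitions the solution into $K$ classes of vertex-disjoint requests. Keep the $\ell$ most profitable classes.
\end{proof}

\begin{lemma}\label{lem:dp}
A most profitable feasible set with all loads at most $\ell$ can be found in time $n^{O(\ell)}$.
\end{lemma}
\begin{proof}
A \emph{state} of a vertex $v$ is a set $A\subseteq\TT_v$ with $|A|\le\min\{\ell,k_v\}$. Let $T^v$ be the tree induced by $v$ and its descendants. Consider the sets $U$ of requests meeting $T^v$ that have $U_v=A$ and obey all load bounds within $T^v$. Let $F(v,A)$ be their maximum profit, or $-\infty$ if there is no such set. For a child $u$ of $v$, a request that meets both $T^u$ and its complement contains the edge $uv$. Hence
\[
F(v,A)=w(A)+\sum_{u\text{ child of }v}\ \max_B\bigl(F(u,B)-w(A\cap B)\bigr),
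\]
where $B$ ranges over the states of $u$ with $A\cap\TT_u=B\cap\TT_v$ and $|A\cap B|\le k_{uv}$. Every vertex has at most $(m+1)^\ell$ states.
\end{proof}

\runin{Star instances}
Our reductions specify a set $V$ of \emph{items}, partitioned into $K$ \emph{classes}, a list $\HH$ of subsets of $V$ called \emph{traps}, and an integer $k\le K$. The associated network is a star with one leaf per trap. Its center has capacity $K$, and all other objects have capacity $k$. An item becomes a request of unit profit that joins the center to the traps containing the item. A set $S\subseteq V$ is then feasible exactly when
\[
|S|\le K\qquad\text{and}\qquad |S\cap H|\le k\ \text{ for all }H\in\HH .
\]

These tools already determine the threshold for polynomial time.

\begin{theorem}\label{thm:threshold}
Let $\rho>1$.
\begin{enumerate}
\item If $\alpha>\rho$, then \prob$(\rho)$ has a deterministic polynomial-time $\alpha$-approximation.
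\item If $1\le\alpha<\rho$, then it has none, even for stars with unit profits, unless $\FPT=\Wone$.
\end{enumerate}
\end{theorem}
\begin{proof}
DeHaan and Friggstad \cite[Theorem 2 and Section 3]{DF} give a deterministic PTAS for the maximum weight $k$-colorable subgraph of a chordal graph, where $k$ is part of the input. Apply it to the intersection graph of the requests. Every $k$-colorable set is feasible, and by Lemma~\ref{lem:color} the best one has profit at least $\opt/\rho$. This proves the first part.

For the second part we use a theorem of Lin \cite{Lin21}. Unless $\FPT=\Wone$, for every constant $\rho\ge1$ and computable $f$, no algorithm with running time $f(K)|G|^{O(1)}$ distinguishes graphs with clique number $\omega(G)\ge K$ from those with $\omega(G)<K/\rho$. Blowing up every vertex into a clique of a fixed size multiplies $\omega(G)$ by that size. We may thus assume that $K$ is divisible by any given constant, and in particular that $k=K/\rho$ is an integer.

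The items are the pairs $(i,v)\in[K]\times V(G)$, and $i$ is the class of $(i,v)$. Two different items $(i,u)$ and $(j,v)$ \emph{conflict} unless $i\ne j$ and $uv\in E(G)$. The traps are all the sets obtained as the union of a conflicting pair and $k-1$ classes. The instance has size $2^K(K|G|)^{O(1)}$.

If $v_1,\dots,v_K$ is a clique, then the set $\{(i,v_i):i\in[K]\}$ contains one item of each class and at most one item of each conflicting pair. It is feasible, so $\opt=K$. If $\omega(G)<k$, then any $k+1$ items include a conflicting pair, and the other $k-1$ of them lie in at most $k-1$ classes. Some trap contains all these items, so $\opt\le k<K/\alpha$. An $\alpha$-approximation separates the two cases.
\end{proof}

\section{Maximum Profit Subtrees with Bounded Heterogeneity}\label{sec:alg}

In this section we fix $1<\alpha<\rho$ and write $\Delta=\Delta(\alpha,\rho)$. Choose constants $a,\eta,s_0$, depending only on $\alpha$ and $\rho$, as follows.
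\begin{itemize}
\item $a\in(1,\alpha)$ is rational and $\Delta(a,\rho)\ge\Delta/2$.
\item $\eta\in(0,1/2)$ is rational and $(1-\eta)(1-2\eta)\ge a/\alpha$.
\item For all $s\ge s_0$ we have $e^{-\eta^2s/2}\le\eta$ and $as\,e^{-s\Delta/4}\le\eta$.
\end{itemize}
Replacing each $k_o$ by $\min\{k_o,m\}$ preserves the feasible sets and does not increase the heterogeneity, so we assume $K\le m$. We state Algorithm~\ref{alg:main} in randomized form and remove the randomness later.

\begin{algorithm}[htbp]
\caption{\textsc{TopDownSample}}\label{alg:main}
\begin{algorithmic}[1]
\Require An instance of \prob$(\rho)$, with requests ordered by the depth of their roots.
\Ensure A feasible set of requests.
\State $s\gets\rho k/a$.
\If{$s<s_0+4\ln M/\Delta$}
  \State \Return the set found by Lemma~\ref{lem:dp} with $\ell=\lceil K/\alpha\rceil$.
\EndIf
\State Find $x\in[0,1]^m$ maximizing $\sum_i w_ix_i$ subject to $\sum_{i:\,o\in T_i}x_i\le k_o$ for all $o$.
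\State Draw independent $Z_1,\dots,Z_m\in\{0,1\}$ with $\E Z_i=(1-\eta)x_i/a$.
\State $U\gets\emptyset$.
\For{$i=1,\dots,m$}
  \If{$Z_i=1$ and $U\cup\{T_i\}$ is feasible}
    \State $U\gets U\cup\{T_i\}$.
  \EndIf
\EndFor
\State \Return $U$.
\end{algorithmic}
\end{algorithm}

For a request $T_i$ and an object $o$ of $T_i$, define
\[
X_{i,o}=\sum_{j<i:\ o\in T_j}Z_j,\qquad X_i=X_{i,root(T_i)},\qquad \mu_i=\E X_i,\qquad t_i=\mu_i+\eta s .
\]
The constraints of the linear program give
\begin{equation}\label{eq:means}
\E X_{i,o}\le(1-\eta)k_o/a,\qquad \mu_i\le(1-\eta)s,\qquad t_i\le s .
\end{equation}
By Observation~\ref{obs:order}, every term of $X_{i,o}$ is also a term of $X_i$.

We detect a large load at the root of $T_i$ by the random variable
\[
R_i=(1+\eta)^{X_i-\lceil t_i\rceil}.
\]
For an object $o$ of $T_i$ with $k_o<s$, put $p=k_o/(\rho k)$, $q=ap=k_o/s$ and $b=(1-q)/(1-p)$. Then $0<b<1$, and we define
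\[
R_{i,o}=(a/b)^{X_{i,o}-k_o}\;b^{\,X_i-\lfloor t_i\rfloor}.
\]
For $k_o\ge s$ we set $R_{i,o}=0$.

\begin{lemma}\label{lem:tail}
For every $i$ and every object $o$ of $T_i$:
\begin{enumerate}
\item if $X_{i,o}\ge k_o$, then $R_i+R_{i,o}\ge1$;
\item $\E R_i\le e^{-\eta^2s/2}$;
\item $\E R_{i,o}\le e^{-s\Delta(a,\rho)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $X_i\ge t_i$, then $X_i\ge\lceil t_i\rceil$ and $R_i\ge1$. Otherwise $k_o\le X_{i,o}\le X_i<t_i\le s$ and $X_i\le\lfloor t_i\rfloor$, so both factors of $R_{i,o}$ are at least $1$.

2. For $Z\in\{0,1\}$ and $c>0$ we have $\E c^Z\le\exp((c-1)\E Z)$. By independence,
\[
\ln\E R_i\le\bigl(\eta-\ln(1+\eta)\bigr)\mu_i-\eta s\ln(1+\eta)\le\eta(1-\eta)s-s\ln(1+\eta)\le-\eta^2s/2 .
\]
The second step uses \eqref{eq:means}, and the third uses $\ln(1+\eta)\ge\eta-\eta^2/2$.

3. Assume $k_o<s$. We have $R_{i,o}\le a^{X_{i,o}}\,b^{X_i-X_{i,o}}\,(a/b)^{-k_o}\,b^{-t_i}$. The sums $X_{i,o}$ and $X_i-X_{i,o}$ involve disjoint sets of variables, so
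\[
\ln\E R_{i,o}\le(a-b)\,\E X_{i,o}+(b-1-\ln b)\,\mu_i-\eta s\ln b-k_o\ln(a/b).
\]
The coefficients $a-b$ and $b-1-\ln b$ are non-negative. By \eqref{eq:means} we may therefore replace $\E X_{i,o}$ by $(1-\eta)ps$ and $\mu_i$ by $(1-\eta)s$. Since $(a-b)p+b-1=0$ and $k_o=qs$, we obtain
\[
\ln\E R_{i,o}\le-s\bigl(q\ln a+(1-q)\ln b\bigr)=-s\,\Delta(a,1/p).
\]
Finally, $a<1/p\le\rho$, and $\Delta$ is decreasing in its second argument.
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ such that, for all $1<\alpha<\rho$, \prob$(\rho)$ has a deterministic $\alpha$-approximation with running time
\[
n^{\,C\ln M/\Delta(\alpha,\rho)+C'},
\]
where $C'$ depends only on $\alpha$ and $\rho$.
\end{theorem}
\begin{proof}
Suppose that $s<s_0+4\ln M/\Delta$. The ratio follows from Lemma~\ref{lem:color}. Since $\lceil K/\alpha\rceil\le s+1$, the running time follows from Lemma~\ref{lem:dp}.

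Now suppose that $s\ge s_0+4\ln M/\Delta$. Call an object of $T_i$ \emph{critical} if its capacity is smaller than that of every object preceding it on the path from $root(T_i)$. The critical objects on one root-to-leaf path have distinct capacities, so $T_i$ has at most $KM\le asM$ critical objects.

If $Z_i=1$ and $T_i$ is rejected, then $X_{i,o}\ge k_o$ for some object $o$ of $T_i$. By Observation~\ref{obs:order}, $X_{i,o}$ does not decrease when $o$ moves towards $root(T_i)$. Hence a highest such object is critical. By the first part of Lemma~\ref{lem:tail}, every outcome of the sampling satisfies
\[
w(U)\ \ge\ \Psi:=\sum_{i=1}^m w_iZ_i\Bigl(1-R_i-\sum_{o\text{ critical in }T_i}R_{i,o}\Bigr).
\]
The bracket depends only on $Z_1,\dots,Z_{i-1}$. As $M\le e^{s\Delta/4}$, its expectation is at least
\[
1-e^{-\eta^2s/2}-asM\,e^{-s\Delta/2}\ \ge\ 1-2\eta .
\]
Therefore $\E\Psi\ge(1-2\eta)\frac{1-\eta}{a}\sum_iw_ix_i\ge\opt/\alpha$.

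It remains to derandomize, which we do by conditional expectations \cite{Rag88}. The expression $\Psi$ is a sum of polynomially many products, in which each factor depends on at most one $Z_j$. All numbers involved are rationals of polynomial length, because $K\le m$. So the expectation of $\Psi$, given any values for some of the $Z_j$, can be computed exactly in polynomial time. Fixing the $Z_j$ one at a time without decreasing this expectation yields an outcome with $w(U)\ge\Psi\ge\opt/\alpha$.
\end{proof}

Applying the theorem with $\max\{\rho,2\}$ in place of $\rho$, and using \eqref{eq:deltabounds}, gives the following.

\begin{corollary}
For fixed $\rho\ge1$ and $0<\varepsilon\le1/2$, \prob$(\rho)$ has a $(1+\varepsilon)$-approximation with running time $n^{O(\rho\,\varepsilon^{-2}\ln M)+O_{\rho,\varepsilon}(1)}$. In particular it has a quasi-polynomial approximation scheme, and a PTAS when $M$ is fixed.
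\end{corollary}

\section{A Matching Lower Bound on the Running Time}\label{sec:lower}

In this section we show that the exponent in Theorem~\ref{thm:alg} is optimal up to a constant factor, under Gap-ETH. The reduction of Theorem~\ref{thm:threshold} has too many traps for this purpose. We have to exclude all solutions of size $s=K/\alpha$ with only about $e^{O(s\Delta)}$ traps.

\runin{The hypothesis}
Randomized Gap-ETH \cite{Dinur16,MR17}, as stated in \cite[Conjecture 2.5]{CCK17}, concerns 3-CNF formulas with linearly many clauses. It says that exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses.

A \emph{regular formula of order $N$} has $3N$ variables and $5N$ clauses, with three distinct variables in each clause and five occurrences of each variable. The standard linear-size reductions \cite{PY91,Feige98} bring the hypothesis to the following form.
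\begin{quote}
There are constants $\delta,\gamma\in(0,1/2)$ such that no randomized algorithm with running time $O(2^{\delta N})$ distinguishes, with success probability $2/3$, satisfiable regular formulas of order $N$ from those in which every assignment violates at least a $2\gamma$ fraction of the clauses.
\end{quote}
A formula is \emph{far} if every assignment violates at least a $\gamma$ fraction of its clauses. Adding three new variables and five clauses on them increases $N$ by one and preserves satisfiability. Given $K\le N$, we can thus make $N$ a multiple of $K$ while at most doubling it, and the no-instances remain far. In this section, \emph{universal} constants and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$ and $\gamma$.

\runin{Items and tests}
Given a formula $\varphi$, we associate with each class $i\in[K]$ a set $U_i$ of variables and a set of clauses over $U_i$. The items of class $i$ are the pairs $(i,\sigma)$, where $\sigma$ is an assignment to $U_i$ that satisfies these clauses. Restricting a satisfying assignment of $\varphi$ to $U_1,\dots,U_K$ gives a set of $K$ items, which we call \emph{canonical}.

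A \emph{test} is either a whole class, or a set of the form
\begin{equation}\label{eq:test}
\{(i,\sigma):\sigma(z)=b\}\ \cup\ \{(j,\sigma):\sigma(z)\ne b\},
\end{equation}
where $i\ne j$, $z\in U_i\cap U_j$ and $b\in\{0,1\}$. A canonical set contains exactly one item of every test.

Some of our traps are random. We assemble them by the following union bound.

\begin{observation}\label{obs:sample}
Let $y$ be a number. Suppose that for every set $S$ of $h$ items, a random trap $H$ has $|S\cap H|>y$ with probability at least $\pi$. Draw at least $(h\ln|V|+3)/\pi$ independent traps. Then, except with probability $e^{-3}<1/20$, every set of $h$ items has more than $y$ items in one of them.
\end{observation}

We use two ways of forming the classes.

\runin{Random classes}
The first is the random clause-set construction of \cite{CCK17}. Put $A=\lceil\ln(4/\gamma)\rceil$, and let $r$ be an integer with $A\le r\le K$. Each class takes each clause independently with probability $A/r$. If a class receives more than $10AN/r$ clauses, the excess is discarded. The set $U_i$ consists of the variables of the clauses of class $i$, so $|U_i|\le30AN/r$. A variable is \emph{disputed} by a set of items if two of them give it different values.

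\begin{lemma}\label{lem:random}
Let $\varphi$ be far, $K\le N^{2/3}$, and $N$ sufficiently large. With probability at least $19/20$, every set of $r$ items from distinct classes disputes at least $\gamma N/2$ variables.
\end{lemma}
\begin{proof}
By Chernoff's bound, some clause is discarded with probability at most $Ke^{-\Omega(N^{1/3})}$. Before discarding, a fixed set of $r$ classes misses each clause independently with probability at most $e^{-A}\le\gamma/4$. It therefore misses more than a $\gamma/2$ fraction of the clauses with probability $e^{-\Omega(N)}$. There are at most $2^K$ such sets. So with probability $1-o(1)$, any $r$ classes together miss at most $5\gamma N/2$ clauses.

Assume this, and take $r$ items from distinct classes. Give each variable its value in one of these items, or an arbitrary value if none of them assigns it. At least $5\gamma N$ clauses are violated, and at least $5\gamma N/2$ of those belong to one of the $r$ classes. Each of the latter contains a disputed variable, and a variable occurs in five clauses.
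\end{proof}

\runin{Balanced classes}
For the second construction, let $K$ be an even divisor of $N$. Partition the variables into $K/2$ equal groups, and the clauses into $K/2$ equal groups. A group of variables defines a class with no clauses. A group of clauses defines a class whose variables are those of its clauses. In both cases $|U_i|\le30N/K$.

Let $\Gamma$ be the following bipartite multigraph on the classes. For each occurrence of a variable $z$ in a clause, it has an edge labeled $z$ between the group of $z$ and the group of that clause. It has $15N$ edges and is regular of degree $30N/K$. By K\H{o}nig's theorem its edges can be partitioned into perfect matchings, and we fix such a partition.

A \emph{pairing} divides the classes into $K/2$ pairs, and splits the items of each pair into two tests. A \emph{random pairing} is of one of the following types, each with probability $1/2$.
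\begin{itemize}
\item \emph{Type I:} Pair the classes uniformly at random, and split each pair into its two classes.
\item \emph{Type II:} Pair the classes by a uniformly random matching of the partition of $\Gamma$. Split the pair of an edge labeled $z$ into the two tests \eqref{eq:test} with $b=0$ and $b=1$.
\end{itemize}
A \emph{random split} $(Q,Q')$ consists of the two tests, in random order, of a uniformly random pair of a random pairing. Put $g=\gamma/48$.

\begin{lemma}\label{lem:split}
Let $\varphi$ be far, and let $S$ be a set of items with $K/2\le|S|\le K$. Then a random split satisfies
\[
\Pr[S\cap Q=\emptyset]\ge g\qquad\text{and}\qquad \E\,\bigl|\,|S\cap Q|-|S\cap Q'|\,\bigr|\ge g .
\]
\end{lemma}
\begin{proof}
It suffices to bound both quantities from below by $\gamma/24$, conditioned on one of the two types. Let $f$ be the fraction of classes that contain no item of $S$.

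Suppose that $f\ge\gamma/24$, and condition on Type I. The first quantity equals $f$. Given that one of $Q,Q'$ misses $S$, the other contains $|S|/(K-1)\ge1/2$ items of $S$ on average. Hence the second quantity is at least $2f\cdot\frac12=f$.

Suppose that $f<\gamma/24$. Since $|S|\le K$, at most $fK$ classes contain two or more items of $S$. Call an edge of $\Gamma$ \emph{proper} if each of its two classes contains exactly one item of $S$. By regularity, the fraction of improper edges is at most $4f<\gamma/6$.

Define an assignment by using the item of $S$ in every variable class that has exactly one, and arbitrary values elsewhere. A clause is satisfied if its three edges are proper and, on each of them, the two items agree on the label. At least $5\gamma N$ clauses are violated. So at least a $\gamma/3$ fraction of the edges are improper or carry a disagreement, and at least a $\gamma/6$ fraction are proper and carry a disagreement. For such an edge, one of the two tests contains two items of $S$ and the other contains none. Conditioned on Type II, the split comes from a uniformly random edge. The two quantities are then at least $\gamma/12$ and $\gamma/3$.
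\end{proof}

We can now give the reduction.

\begin{lemma}\label{lem:reduction}
There is a universal constant $C_0$ with the following property. Let $1<\alpha<\rho$ and $\Delta=\Delta(\alpha,\rho)$. Let $K\le N^{2/3}$ be an even divisor of $N$, sufficiently large in terms of $\alpha$ and $\rho$, such that $k=K/\rho$ and $s=K/\alpha$ are integers. A randomized algorithm transforms a regular formula $\varphi$ of order $N$ into a star instance with capacities $k$ and $K$ such that:
\begin{enumerate}
\item there are at most $K2^{C_0N/s}$ items and at most $N^{C_0}e^{C_0s\Delta}$ traps, and the running time is polynomial in these bounds;
\item if $\varphi$ is satisfiable, then every canonical set is feasible, so $\opt=K$;
\item if $\varphi$ is far, then $\opt<s$ with probability at least $9/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $s\ge k+1$. For the last property it suffices that every set of exactly $s$ items has more than $k$ items in some trap. Put $\varepsilon=\alpha-1$. If $\alpha\le2$, then $s\ge K/2$, and \eqref{eq:deltabounds} gives
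\begin{equation}\label{eq:sdelta}
s\Delta\ \ge\ \frac{\varepsilon^2K}{8(\rho-1)} .
\end{equation}

We distinguish three cases. In the first two we have $\alpha\le2$, and we use balanced classes. There we construct a random trap that always contains at most $k$ items of each canonical set. For far $\varphi$ and any set $S$ of $s$ items, it will contain more than $k$ items of $S$ with probability at least $K^{-2}e^{-O(s\Delta)}$. Since $s\ln|V|=O(N)$, Observation~\ref{obs:sample} then completes the proof in these cases.

\medskip\noindent\emph{Case 1: $\varepsilon\le\frac g4\min\{1,\rho-1\}$.}
Let $t=\min\{k,K-k\}$, so that $\varepsilon k\le gt/4$. Draw a random pairing and select $t$ of its pairs uniformly at random. From each selected pair, put one of its two tests into $H$, chosen by an independent fair coin. If $k>K/2$, also put into $H$ the $K-2t$ classes outside the selected pairs. In either case $H$ is a disjoint union of $k$ tests, so it contains exactly $k$ items of each canonical set.

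Every item belongs to $H$ with probability $k/K$. Hence
\[
\E|S\cap H|=k/\alpha\ge k-\varepsilon k .
\]
Put $\theta=4\varepsilon k/(gt)\le1$. For the analysis, consider a second distribution $\Pr'$, which differs only in the coins. In each selected pair, the test with more items of $S$ is chosen with probability $(1+\theta)/2$, where ties are broken arbitrarily. By Lemma~\ref{lem:split}, this raises the expectation of $|S\cap H|$ by at least $t\theta g/2=2\varepsilon k$. The new expectation is at least $k+\varepsilon k\ge k+1$, because $K$ is large. Since $|S\cap H|\le K$, the event $\mathcal E=\{|S\cap H|>k\}$ has $\Pr'[\mathcal E]\ge1/K$.

The likelihood ratio of the second distribution to the first is a product of $t$ factors $1\pm\theta$. Its second moment under the first distribution is $(1+\theta^2)^t$. By the Cauchy--Schwarz inequality, $\Pr'[\mathcal E]^2\le(1+\theta^2)^t\Pr[\mathcal E]$, and so
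\[
\Pr[\mathcal E]\ \ge\ K^{-2}e^{-\theta^2t}.
\]
From $t\ge k(K-k)/K$ we get $k^2/t\le K/(\rho-1)$. Together with \eqref{eq:sdelta}, this yields
\[
\theta^2t=\frac{16\varepsilon^2k^2}{g^2t}\le\frac{128}{g^2}\,s\Delta .
\]

\medskip\noindent\emph{Case 2: $\varepsilon>\frac g4(\rho-1)$ and $\rho-1\le\frac g8$.}
Let $t=K-k$, so that $t\le(\rho-1)K\le gK/8$. Draw $t$ independent random splits $(Q_1,Q_1'),\dots,(Q_t,Q_t')$. If their pairs of classes are pairwise disjoint, let
\[
H=V\setminus(Q_1\cup\dots\cup Q_t).
\]
Otherwise let $H=\emptyset$. A canonical set has either $K-t=k$ items in $H$, or none.

A given class belongs to the pair of a random split with probability $2/K$. Thus, whatever the earlier splits are, the next one uses a class of an earlier split with probability at most $4t/K\le g/2$. By Lemma~\ref{lem:split}, with probability at least $g/2$ it uses two new classes and its first test misses $S$. With probability at least $(g/2)^t$ this happens every time. Then $S\subseteq H$, and $|S\cap H|=s>k$. By \eqref{eq:sdelta},
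\[
s\Delta\ge\frac{g^2(\rho-1)K}{128}\ge\frac{g^2t}{128},
\]
so $(g/2)^t\ge e^{-O(s\Delta)}$.

\medskip\noindent\emph{Case 3: neither of the previous cases applies.}
Then $\rho-1>g/8$ and $\varepsilon>g^2/32$. We use random classes with $r=s$. Let $B=\lceil\alpha(k+1)\rceil$. We have $B\le\alpha s=K$ and $B\le3\alpha k$. Arrange the classes in a cycle, and call $B$ consecutive classes a \emph{window}. The traps are all unions of one test and $k-1$ classes from a common window. Each trap is a union of $k$ tests, so canonical sets are feasible.

Suppose that the conclusion of Lemma~\ref{lem:random} holds, and let $|S|=s$. Either two items of $S$ have the same class, or $S$ disputes a variable. In both cases some test contains two items of $S$. By averaging, some window contains at least $sB/K\ge k+1$ items of $S$. Choose $k-1$ of these that differ from the two items just found. They lie in at most $k-1$ classes of the window, so some trap contains $k+1$ items of $S$.

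There are $N^{O(1)}$ tests and windows, and
\[
\binom{B}{k-1}\le\sum_{j\le k}\binom Bj\le\Bigl(\frac{eB}{k}\Bigr)^k\le(3e\alpha)^k .
\]
By \eqref{eq:deltabounds}, $s\Delta\ge k(\ln\alpha-1+1/\alpha)$. The ratio $\ln(3e\alpha)/(\ln\alpha-1+1/\alpha)$ is continuous on $[1+g^2/32,\infty)$ and tends to $1$, so it is bounded there by a universal constant. Hence the number of traps is at most $N^{O(1)}e^{O(s\Delta)}$.

\medskip
In all three cases $|U_i|\le30AN/s$, which gives the bound on the number of items.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume randomized Gap-ETH. There are constants $c,C_1>0$ such that the following hold for all $1<\alpha<\rho$ and every constant $C'$, even for stars with unit profits.
\begin{enumerate}
\item \prob$(\rho)$ has no randomized $\alpha$-approximation with running time $n^{\,c\ln n/\Delta(\alpha,\rho)+C'}$.
\item It has none with running time $n^{\,c\ln M/\Delta(\alpha,\rho)+C'}$ on the instances with $M\le(\ln n)^{C_1}$.
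\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be a regular formula whose order $N$ is large in terms of $\alpha$, $\rho$ and $C'$. Below we choose $s$ as a multiple of a constant depending on $\alpha$ and $\rho$, so that $K=\alpha s$ is an even integer and $K/\rho$ is an integer. We pad $\varphi$ so that $K$ divides its order, apply Lemma~\ref{lem:reduction}, and run the supposed algorithm. We accept if it returns a feasible set of at least $s$ items. A satisfiable formula is accepted with probability at least $2/3$, and a far one with probability at most $1/10$. The instance has
\[
\ln n=O(\ln N+N/s+s\Delta).
\]

For the first part, choose $s$ between $\sqrt{N/\Delta}$ and $2\sqrt{N/\Delta}$. Then $\ln n=O(\sqrt{N\Delta})$, and $n^{c\ln n/\Delta}\le e^{O(cN)}$.

For the second part, choose $s$ between $\ln N/\Delta$ and $2\ln N/\Delta$. The number of traps, and hence $M$, is $N^{O(1)}$. Add $\lceil e^{\sqrt N}\rceil$ unused leaves to the star. Then $\sqrt N\le\ln n=O(N/s)$. Consequently $M\le(\ln n)^{C_1}$ for a universal $C_1$, and $n^{c\ln M/\Delta}\le e^{O(cN)}$.

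In both parts, the time for the reduction and the factor $n^{C'}$ are $2^{o(N)}$. For a sufficiently small universal $c$, the total time is $O(2^{\delta N})$, contradicting the hypothesis.
\end{proof}

\section{Extra Capacity and Networks of Bounded Treewidth}\label{sec:ext}

\runin{Extra capacity}
The reductions above guarantee only that a large set exceeds some capacity by one unit. We now show that the hardness persists under large overloads. An \emph{$(\alpha,\beta)$-approximation} returns a set $U$ with $|U_o|\le\beta k_o$ for all $o$ and with $w(U)\ge\opt/\alpha$, where $\opt$ refers to the original capacities.

\begin{theorem}\label{thm:congestion}
Let $\alpha>1$ and $\beta,\rho\ge1$.
\begin{enumerate}
\item If $\alpha\beta>\rho$, then \prob$(\rho)$ has a deterministic polynomial-time $(\alpha,\beta)$-approximation.
\item If $\alpha\beta<\rho$ and randomized Gap-ETH holds, then for some $c'=c'(\alpha,\beta,\rho)>0$ it has no randomized $(\alpha,\beta)$-approximation with running time $O(n^{c'\ln n})$, even for stars with unit profits.
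\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\ell=\min\{K,\lfloor\beta k\rfloor\}$. If $k$ exceeds a suitable constant, then $\ell/K\ge\min\{1,(\beta-1/k)/\rho\}$ exceeds $1/\alpha$ by a fixed margin. By Lemma~\ref{lem:color}, the PTAS of \cite{DF} with $\ell$ colors then gives the required set. Otherwise $K$ is bounded by a constant, and Lemma~\ref{lem:dp} solves the instance exactly.

2. In this proof the hidden constants may depend on $\alpha,\beta,\rho$. Choose $K=\Theta(\sqrt N)$ such that $k=K/\rho$ and $K/\alpha$ are integers. Let $h=\lfloor\beta k\rfloor+1$, so that $h\le K/\alpha$. We use random classes with $r=k+1$, and draw a trap as follows.
\begin{itemize}
\item Sample $L=\lceil12K/\gamma\rceil$ variables independently and uniformly. Let $Y$ be the resulting set.
\item Choose non-negative integers $h_1,\dots,h_K$ with sum $h$, uniformly among the at most $4^K$ possibilities. For each class $i$, draw $h_i$ independent uniform assignments to $Y\cap U_i$, called its \emph{patterns}.
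\item If some $k+1$ patterns of distinct classes are pairwise consistent, let $H=\emptyset$. Otherwise let $H$ consist of the items that extend a pattern of their own class.
\end{itemize}
The last condition can be checked in time $2^hN^{O(1)}$. It ensures that $H$ contains at most $k$ items of each canonical set.

Let $\varphi$ be far, assume the conclusion of Lemma~\ref{lem:random}, and let $S$ be a set of $h$ items. Any $k+1$ of its items from distinct classes dispute at least a $\gamma/6$ fraction of the variables. Except with probability $2^Ke^{-\gamma L/6}\le1/4$, each such subset therefore disputes a variable of $Y$. Moreover,
\[
\E\sum_{(i,\sigma)\in S}|Y\cap U_i|\le\frac{10AhL}{k+1}=O(K),
\]
and the sum exceeds four times this bound with probability at most $1/4$. So with probability at least $1/2$, the set $Y$ has both properties. Given such a $Y$, the patterns are exactly the restrictions of the items of $S$ with probability at least $4^{-K}2^{-O(K)}$. In that event no $k+1$ patterns of distinct classes are pairwise consistent, and $S\subseteq H$.

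By Observation~\ref{obs:sample}, $2^{O(K)}$ independent traps suffice for every set of $h$ items to lie in one of them. The total failure probability, including that of Lemma~\ref{lem:random}, is at most $1/10$. If there is no failure, every set with loads at most $\beta k$ on the leaves has fewer than $h\le K/\alpha$ items. If $\varphi$ is satisfiable, then $\opt=K$. An $(\alpha,\beta)$-approximation separates the two cases. Since $\ln n=O(\sqrt N)$, the claim follows.
\end{proof}

\runin{Bounded treewidth}
Now let the network be a graph $G$, and let each request be a given subtree of $G$. Loads, capacities and heterogeneity are defined as before. The next theorem includes the case $\rho=1$, in which all capacities are equal.

\begin{theorem}\label{thm:tw}
Fix an integer $d\ge1$, and let $\rho\ge1$ and $\alpha>1$. Consider networks of treewidth at most $d$ and heterogeneity at most $\rho$.
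\begin{enumerate}
\item If $\alpha>d\rho$, there is a deterministic polynomial-time $\alpha$-approximation. If $\alpha<d\rho$, there is none unless $\FPT=\Wone$.
\item If $\alpha<d\rho$, there is a deterministic $\alpha$-approximation with running time $n^{\,C\ln n/\Delta(\alpha,d\rho)+C'}$. Under randomized Gap-ETH there is no randomized one with running time $O(n^{\,c\ln n/\Delta(\alpha,d\rho)})$.
\end{enumerate}
Here $C,c>0$ are independent of $\alpha,\rho,d$, while $C'$ may depend on them.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Take the star instances of Theorems~\ref{thm:threshold} and~\ref{thm:lower} for heterogeneity $d\rho$, choosing $K$ divisible by $d$. Replace the center by $d$ hubs, each adjacent to all the leaves. The hubs get capacity $K/d=\rho k$, and all other objects get capacity $k$. Assign $K/d$ classes to each hub, and route every item through the hub of its class. This network has treewidth at most $d$ and heterogeneity $\rho$.

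A feasible set of the star with one item per class remains feasible. Conversely, every feasible set of the new network is feasible in the star. Both reductions therefore keep their gap.

\emph{Algorithms.} Compute a rooted tree decomposition of width at most $d$ \cite{Bod96}. After merging equal adjacent bags, adjacent bags share at most $d$ vertices. The bags that meet $T_i$ form a subtree of the decomposition. Let $B_i$ be its highest bag, and order the requests by non-decreasing depth of $B_i$.

We replace Observation~\ref{obs:order} by the following claim. For every object $o$ of $T_i$ there is a set $W\subseteq B_i$ with $|W|\le d$ that meets every request $T_j$ with $j<i$ and $o\in T_j$. To prove it, let $u$ be $o$ itself if $o$ is a vertex, and an endpoint of $o$ otherwise. If $u\in B_i$, take $W=\{u\}$. If not, all bags containing $u$ lie in the branch of one child $B'$ of $B_i$. A request $T_j$ with $j<i$ that contains $u$ meets this branch, and its highest bag is no deeper than $B_i$. So it also meets $B_i$. Being connected, it meets the separator $W=B_i\cap B'$.

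Run Algorithm~\ref{alg:main} with $d\rho$ in place of $\rho$, so that $s=d\rho k/a$. For each $W\subseteq B_i$ with $|W|\le d$, let $X_i^W$ count the sampled requests that precede $T_i$ and meet $W$. Its mean is at most $(1-\eta)s$. Define $t_i^W$ and $R_i^W$ from $X_i^W$ as before, and define $R_{i,o}$ using the set $W$ that the claim provides for $o$. Every term of $X_{i,o}$ is a term of $X_i^W$, and \eqref{eq:means} holds, so the proof of Lemma~\ref{lem:tail} applies unchanged. In the $i$-th bracket of $\Psi$ we now subtract all of the at most $2^{d+1}$ variables $R_i^W$, and all of the at most $n$ variables $R_{i,o}$.

If $\alpha<d\rho$, write $\Delta=\Delta(\alpha,d\rho)$. The subtracted terms have total expectation at most
\[
2^{d+1}e^{-\eta^2s/2}+n\,e^{-s\Delta/2}.
\]
This is at most $2\eta$ when $s\ge s_0+4\ln n/\Delta$, for a suitable constant $s_0$. If $\alpha>d\rho$, choose $a\in(d\rho,\alpha)$ instead. Then $s<k$, all $R_{i,o}$ vanish, and $s\ge s_0$ suffices. Above the respective bound on $s$, conditional expectations give an $\alpha$-approximation in polynomial time.

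Below that bound we use dynamic programming. At most $(d+1)K$ requests of an optimal solution meet any one bag. Apply the coloring argument of Lemma~\ref{lem:color} to their subtrees in the decomposition. It gives a feasible set of profit at least $\opt/\alpha$ in which at most
\[
\ell=\lceil(d+1)K/\alpha\rceil\le2s+1
\]
requests meet each bag. The recurrence of Lemma~\ref{lem:dp}, run on the decomposition, finds the best such set in time $n^{O(\ell)}$. Here a state of a bag is a set of at most $\ell$ requests that meet the bag and obey the capacities of all objects inside it. This enforces every capacity, because every object lies inside some bag.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

We have answered the question of \cite{EKSZ} on bounded heterogeneity, for arbitrary profits. Assuming $\FPT\ne\Wone$, the polynomial-time approximation threshold equals the heterogeneity $\rho$. Every fixed ratio $\alpha\in(1,\rho)$ is attainable in quasi-polynomial time, and under randomized Gap-ETH the optimal exponent is $\ln n/\Delta(\alpha,\rho)$ up to a universal constant factor. The bound on the heterogeneity has to include the vertices, since the hard stars of \cite{EKSZ} have capacity one on every edge.

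Several questions remain.
1) Our results leave out the boundary point. Is the ratio exactly $\rho$ attainable in polynomial time for $\rho>1$?
2) For fixed $M$ and $\rho$, the degree of our polynomial grows as $\varepsilon$ decreases. Is there a $(1+\varepsilon)$-approximation with running time $f(M,\rho,\varepsilon)\,n^{O(1)}$?
3) Theorem~\ref{thm:congestion} locates the boundary of polynomial time when extra capacity is allowed. It would be interesting to determine how the exponent depends on $\alpha$, $\beta$ and $\rho$ below that boundary.

\end{document}
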